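# A Short Proof of the Noise Tolerance Guarantee for NSVM

Claude

*Autonomous unpublished manuscript*

**Abstract.** NSVM learns from labels flipped independently at a known rate $\eta<1/2$ by minimizing an unbiased estimate of the clean hinge loss. Its main guarantee concerns zero-bias hyperplanes of norm at most $W$ and inputs of norm at most $R$ in a Hilbert space. Given more than $8(1+RW)^2(1-2\eta)^{-2}\varepsilon^{-2}\ln(2/\delta)$ examples, with probability at least $1-\delta$ the estimate is uniformly $\varepsilon$-accurate and its global minimizers are $\varepsilon$-optimal on the clean sample. We prove this, with the stated constant, without symmetrization, Rademacher complexities or the contraction theorem. One observation replaces them: flipping a label cannot decrease the clean margin that the worst-case hyperplane gives to that example. The Cauchy–Schwarz and McDiarmid inequalities then finish the proof.

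## 1 Introduction

Under uniform classification noise (Angluin & Laird, 1988), each training label is reversed independently with the same probability. The paper that we revisit, cited as [S], shows that the soft-margin Support Vector Machine (CSVM) can fail under this noise. It proposes a variant, NSVM, which uses the known noise rate to estimate the clean slack errors. The main result ([S], Lemmas 2 and 3) is that, for bounded inputs, this estimate is uniformly accurate over a ball of zero-bias hyperplanes. A global solution of NSVM therefore nearly solves the clean problem.

The difficulty is the uniformity. The proof in [S], like the later analysis of Natarajan et al. (2013), obtains it by symmetrizing with a second sample and random signs, and then removing the loss with a contraction theorem. Here we keep the clean sample fixed and follow the hyperplane on which the estimate is worst. Its margin on an example is monotone in the noise on that example, which reduces the expected error to the variance of a sum of independent vectors. The argument gives the full statement of [S], for every fixed bounded sample, and improves the uniform accuracy from $\varepsilon$ to $\varepsilon/2$.

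Section 2 fixes the notation. Section 3 recalls why CSVM needs a correction and is not used afterwards. Section 4 contains the proof of the main theorem, and Section 5 compares it with earlier arguments.

## 2 Notation

Let $\mathcal X$ be a real Hilbert space and let $S=\{(x_i,y_i)\}_{i=1}^n$ be a sample in $\mathcal X\times\{-1,+1\}$. For a noise rate $\eta\in[0,1/2)$, put
$$\rho=1-2\eta .$$
The noise vector $\sigma\in\{-1,+1\}^n$ is independent of $S$ and has independent coordinates with $\mathbb P(\sigma_i=-1)=\eta$, so that $\mathbb E\sigma_i=\rho$. The learner receives $S^\sigma=\{(x_i,\sigma_iy_i)\}_{i=1}^n$.

The classifier $\operatorname{sign}(w\cdot x+b)$ has clean margins $\gamma_i=y_i(w\cdot x_i+b)$ and noisy margins $\sigma_i\gamma_i$. It is *consistent* with $S$ if it predicts every $y_i$ correctly. When $b=0$ we write $\gamma_i(w)=y_i\,w\cdot x_i$. The hinge loss is $\ell(\gamma)=\max(0,1-\gamma)$.

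## 3 Failure of CSVM under Label Noise

Given $S^\sigma$ and $C>0$, CSVM solves
$$\min_{w,b}\ \frac12\|w\|^2+\frac Cn\sum_{i=1}^n\ell(\sigma_i\gamma_i).\tag{1}$$
No tuning of $C$ makes this procedure tolerant to noise. The following statement contains Proposition 1 of [S].

**Proposition 1.** *For each $\eta\in(0,1/2)$ there is a linearly separable distribution on $\mathbb R^2\times\{-1,+1\}$ with the following property. For an i.i.d. sample $S$, with probability tending to $1$ as $n\to\infty$, no solution of (1) for any $C>0$ is consistent with $S$. The same holds if $b$ is fixed to $0$.*

The proof is in the Appendix. It shows that every consistent classifier can be improved by shrinking one coordinate of $w$ or by turning $w$.

## 4 Proposed Proof

As in the analysis of [S], we now take $b=0$ and assume $\|x_i\|\le R$.

### 4.1 NSVM and Its Estimation Error

Define the corrected loss and the two objectives
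$$\hat\ell(\gamma)=\frac{(1-\eta)\ell(\gamma)-\eta\,\ell(-\gamma)}{\rho},$$
$$G(w)=\frac1n\sum_{i=1}^n\ell(\gamma_i(w)),\qquad \hat G(w)=\frac1n\sum_{i=1}^n\hat\ell(\sigma_i\gamma_i(w)).$$
In constrained form, the noise-free CSVM minimizes $G$ over the ball $\|w\|\le W$, and NSVM minimizes $\hat G$ over the same ball. Both functions are continuous and depend only on the projection of $w$ on the span of the $x_i$, so all the extrema over the ball used below are attained.

The difference $\hat G-G$ involves only the odd part of the loss. Let
$$\varphi(\gamma)=\frac{\ell(-\gamma)-\ell(\gamma)}2,\qquad \xi_i=1-\frac{\sigma_i}\rho .$$
The function $\varphi$ has slope $1$ on $[-1,1]$ and slope $1/2$ elsewhere. It is thus **odd, strictly increasing and 1-Lipschitz**. The $\xi_i$ are independent, with $\mathbb E\xi_i=0$ and $\mathbb E\xi_i^2=\rho^{-2}-1\le\rho^{-2}$.

**Lemma 1.** *For all $w$ and $\sigma$,*
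$$n\big(\hat G(w)-G(w)\big)=\Phi_\sigma(w),\qquad\text{where}\quad \Phi_\sigma(w)=\sum_{i=1}^n\xi_i\,\varphi(\gamma_i(w)).$$

*Proof.* The definition of $\hat\ell$ gives
$$\hat\ell(\gamma)-\ell(\gamma)=-\frac{2\eta}\rho\,\varphi(\gamma),\qquad \hat\ell(-\gamma)-\ell(\gamma)=\frac{2(1-\eta)}\rho\,\varphi(\gamma).$$
The two coefficients are the values of $\xi_i$ at $\sigma_i=+1$ and at $\sigma_i=-1$. ∎

### 4.2 Analysis of the Worst-Case Hyperplane

Fix $S$, so that only $\sigma$ is random, and let
$$\Delta(\sigma)=\max_{\|w\|\le W}\big|\hat G(w)-G(w)\big| .$$
We use one concentration inequality.

**Theorem 1 (McDiarmid, 1989).** *Let $f$ be a real function of $n$ independent random variables. Suppose that changing any one variable changes $f$ by at most $c$. Then, for $\delta\in(0,1]$, with probability at least $1-\delta$,*
$$f\le\mathbb Ef+c\sqrt{\tfrac n2\ln\tfrac1\delta}.$$

It remains to bound the mean of $\Delta$.

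**Lemma 2.** $\displaystyle \mathbb E\Delta\le\frac{RW}{\rho\sqrt n}$.

*Proof.* For each $\sigma\in\{-1,+1\}^n$, choose any maximizer $u=u(\sigma)$ of $\Phi_\sigma$ on the ball, and put $t_i=\gamma_i(u)$. Since $\Phi_\sigma$ is odd in $w$, Lemma 1 gives
$$n\Delta=\Phi_\sigma(u)=\sum_i\xi_i\varphi(t_i).$$

Fix $i$ and all the $\sigma_j$ with $j\ne i$. Write $\Phi^\pm,u^\pm,t^\pm$ for the values of $\Phi_\sigma,u,t_i$ when $\sigma_i=\pm1$. Each maximizer does at least as well as the other on its own objective, and $\Phi^--\Phi^+=\frac2\rho\,\varphi\circ\gamma_i$. Hence
$$0\le\big[\Phi^-(u^-)-\Phi^-(u^+)\big]+\big[\Phi^+(u^+)-\Phi^+(u^-)\big]=\frac2\rho\big[\varphi(t^-)-\varphi(t^+)\big].$$
As $\varphi$ is strictly increasing, $t^-\ge t^+$.

The values of $\xi_i$ at $\sigma_i=-1$ and $\sigma_i=+1$, multiplied by their probabilities, are $\kappa$ and $-\kappa$, where $\kappa=2\eta(1-\eta)/\rho\ge0$. As $\varphi$ is 1-Lipschitz,
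$$\mathbb E_{\sigma_i}\big[\xi_i\varphi(t_i)\big]=\kappa\big[\varphi(t^-)-\varphi(t^+)\big]\le\kappa\,(t^--t^+)=\mathbb E_{\sigma_i}\big[\xi_it_i\big].\tag{2}$$

Average over the other coordinates, sum over $i$, and apply the Cauchy–Schwarz inequality:
$$n\,\mathbb E\Delta\le\mathbb E\Big[u\cdot\sum_i\xi_iy_ix_i\Big]\le W\Big(\mathbb E\Big\|\sum_i\xi_iy_ix_i\Big\|^2\Big)^{1/2}=W\Big(\sum_i\|x_i\|^2\,\mathbb E\xi_i^2\Big)^{1/2}\le\frac{RW\sqrt n}\rho .$$
The equality holds because the $\xi_i$ are independent and centered. ∎

The main theorem follows. Parts (a) and (b) give Lemmas 2 and 3 of [S], respectively.

**Theorem 2.** *Let $R,W,\varepsilon>0$, $\eta\in[0,1/2)$ and $\delta\in(0,1]$. Let $S$ be any sample with $\|x_i\|\le R$ for all $i$, of size*
$$n>\frac{8(1+RW)^2}{(1-2\eta)^2\varepsilon^2}\ln\frac2\delta.\tag{3}$$
*With probability at least $1-\delta$ over $\sigma$, both of the following hold.*

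*(a) For all $w$ with $\|w\|\le W$, we have $|\hat G(w)-G(w)|<\varepsilon/2$.*

*(b) If $w^\sigma$ and $w^*$ are global minimizers of $\hat G$ and $G$ on this ball, then $0\le G(w^\sigma)-G(w^*)<\varepsilon$.*

*The same holds with probability at least $1-\delta$ over $(S,\sigma)$ when $S$ is drawn from any distribution under which $\|x\|\le R$.*

*Proof.* For $\|w\|\le W$, both $\ell(\gamma_i)$ and $\ell(-\gamma_i)$ lie in $[0,1+RW]$, so $|\varphi(\gamma_i)|\le(1+RW)/2$. Changing $\sigma_i$ changes $\xi_i$ by $2/\rho$. By Lemma 1, it therefore changes $\Delta$ by at most $(1+RW)/(\rho n)$. Theorem 1 and Lemma 2 give, with probability at least $1-\delta$,
$$\Delta\le\frac{1+RW}{\rho\sqrt n}\,(1+s),\qquad s=\sqrt{\tfrac12\ln\tfrac1\delta}.$$
Since $(3s-1)^2\ge0$ and $\ln2>2/3$, we have
$$(1+s)^2\le\tfrac43+4s^2<2\ln\tfrac2\delta .$$
Together with (3), this yields $\Delta<\varepsilon/2$, which is (a). Part (b) follows from
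$$G(w^*)\le G(w^\sigma)\le\hat G(w^\sigma)+\Delta\le\hat G(w^*)+\Delta\le G(w^*)+2\Delta .$$
For a random sample, condition on $S$. ∎

### 4.3 The Penalized Form

In practice, [S] uses a penalty in place of the norm constraint, and its Lemma 4 compares the resulting solutions. Theorem 2 also gives a comparison of this kind.

**Corollary 1.** *Let $C>0$, and let $w^*$ and $w^\sigma$ be global minimizers over $\mathcal X$ of $F=\frac12\|\cdot\|^2+CG$ and $\hat F=\frac12\|\cdot\|^2+C\hat G$. Under the assumptions of Theorem 2 with $W=2CR/\rho$, we have $\|w^\sigma-w^*\|^2<2C\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Both $G$ and $\hat G$ are $(R/\rho)$-Lipschitz. Comparing with $w=0$ shows that each minimizer satisfies $\frac12\|w\|^2\le CR\|w\|/\rho$, so both lie in the ball of radius $W$. On that ball $|\hat F-F|\le C\Delta$. Since $F$ is 1-strongly convex, on the event of Theorem 2 we get
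$$\tfrac12\|w^\sigma-w^*\|^2\le F(w^\sigma)-F(w^*)\le2C\Delta<C\varepsilon.\qquad∎$$

All of Section 4 also applies to the smoothed hinge of Chapelle (2007) with $0<h\le1$, which replaces $\ell$ on $[1-h,1+h]$ by $(1+h-\gamma)^2/(4h)$. That loss is convex and 1-Lipschitz, it maps $[-RW,RW]$ into $[0,1+RW]$, and its function $\varphi$ has slopes in $[1/2,1]$. We used no other properties of the loss.

## 5 Related Work

The estimator and the guarantee are those of [S]. Stempfel & Ralaivola (2009) study the version with class-dependent noise. The proof in [S] compares $G$ and $\hat G$ separately with the population risk, using McDiarmid's inequality, symmetrization, and the Rademacher bounds of Bartlett & Mendelson (2002). It needs $4(1+RW)/(\rho\sqrt n)\le\varepsilon/4$, which (3) ensures in general only when $\ln(2/\delta)\ge32$. Theorem 2 establishes the announced constant for every $\delta$.

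The shortest earlier route that we know is that of Natarajan et al. (2013). Their result covers general Lipschitz losses, general function classes and class-dependent noise, and it bounds the population risk. It rests on McDiarmid's inequality, symmetrization and the contraction theorem, followed for hyperplanes by a variance computation. Our proof keeps the first and last of these steps. The two middle ones, together with their proofs, are replaced by (2) and the display before it.

The use of the even and odd parts of a loss under label noise is developed by Patrini et al. (2016). When the odd part is linear, the labels enter only through a mean vector, and uniformity follows at once from Cauchy–Schwarz. The unhinged loss of van Rooyen et al. (2015) is an example. As Patrini et al. note, the hinge loss does not have this property. Inequality (2) shows that the same mean vector nevertheless controls its expected worst-case error.

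Inequality (2) is itself a comparison of contraction type. For symmetric signs, the resulting bound on expected suprema is a special case of Ledoux & Talagrand (1991, Theorem 4.12 and its proof). The usual proof, as in Meir & Zhang (2003), also compares two maximizers. However, it modifies the process inductively, one coordinate at a time, and it relies on the symmetry of the signs. Khribch & Chérief-Abdellatif (2026) handle centered, non-symmetric coefficients by dominating them in the convex order by a symmetric law. In our setting, the monotonicity of $\varphi$ lets us keep the original noise and one family of maximizers throughout. The two ingredients are classical: adding two optimality inequalities is the basic argument of monotone comparative statics (Topkis, 1978), and (2) is a two-point case of Chebyshev's association inequality. Our contribution is to combine them into a proof of the NSVM guarantee.

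On the negative side, Long & Servedio (2010) show that label noise defeats the minimization of convex potentials over linear classes, and Manwani & Sastry (2013) give a counterexample for the unregularized hinge risk. The distribution in the Appendix adapts the three-point geometry of Long and Servedio and the two-margin idea of [S].

## 6 Conclusion and Outlook

For bounded inputs and a ball of zero-bias hyperplanes, the guarantee for NSVM follows from an identity, a monotonicity property of the worst-case hyperplane, and one application of McDiarmid's inequality. Like the original result, it assumes a known noise rate and concerns global minimizers of an objective that need not be convex. It would be useful to know whether a similar monotonicity argument applies to the points returned by local optimization methods.

## Appendix: Proof of Proposition 1

Fix $0<a<\min(\eta,\rho)/4$, so that $a<1/8$. Let $z$ equal $(1,a)$, $(-1,a)$ or $(0,1)$ with probabilities $\frac12,\frac14,\frac14$, and call these cases types 1, 2 and 3. Draw an independent uniform label $y$ and set $x=yz$. The margin of $(w,b)$ on this example is $w\cdot z+yb$. Thus $w=(0,1)$, $b=0$ separates the distribution.

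Define
$$m=\frac1n\Big(\sum_{i\text{ of type }1}\sigma_i-\sum_{i\text{ of type }2}\sigma_i\Big),\qquad q=\frac1n\,\#\{i\text{ of type }3:\sigma_i=-1\}.$$
By the law of large numbers, $m\to\rho/4$ and $q\to\eta/4$ in probability. So, with probability tending to $1$, we have $m>a$ and $q>a$, and all six pairs $(z,y)$ occur in $S$. We work on this event, which does not depend on $C$.

Let $(w,b)$ be consistent with $S$. Then all clean margins are nonnegative, and $w\ne0$ because both labels occur. Types 1 and 2 give
$$|w_1|+|b|\le aw_2 .$$
Hence $w_2>0$, the margins of types 1 and 2 lie in $[0,2aw_2]$, and those of type 3 are at least $(1-a)w_2$. We exhibit a direction $d$ with $w\cdot d\le0$ along which the average noisy hinge loss has a negative one-sided derivative.

**First case: $w_2\ge2$.** Take $d=(0,-1)$. The type 3 margins exceed $1$, so each flipped example of this type has derivative $-1$ and each unflipped one has derivative $0$. Every other example has derivative at most $a$. The average is at most $a-q<0$.

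**Second case: $w_2<2$.** Take $d=(w_2,-w_1)$. The margins of types 1 and 2 lie in $[0,1/2)$, so their losses are locally $1-\sigma_i\gamma_i$. Their derivatives are $-\sigma_i(w_2-aw_1)$ and $\sigma_i(w_2+aw_1)$, respectively. Each type 3 example has derivative at most $|w_1|$. The average is at most $-mw_2+|w_1|\le(a-m)w_2<0$.

In both cases, the objective (1) has a negative derivative along $d$ for every $C>0$, so $(w,b)$ is not a solution. Since $b$ was never moved, the argument also covers the problem with $b=0$. ∎
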